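\documentclass{llncs}
\usepackage{amsmath, amssymb, enumerate}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cR}{\mathcal{R}}

\title{Learning without Noise Rates in the Presence of Class Conditional Label Noise:\\ $n+1$ Averages or Infinitely Many}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Many schemes for cost sensitive classification, weighted least squares among them, see the labels only through finitely many averages. We determine when such averages identify a linear classifier on $\mathbb{R}^n$, $n\geq 2$, if the two label noise rates are neither given nor tuned. There are exactly two possibilities. If the candidate pairs of rates are totally ordered, as under symmetric noise, then $n+1$ averages are necessary and sufficient. Otherwise no finite family of Borel averages suffices: two linearly separable problems with the same feature distribution can have identical averages and almost opposite labels. The proof rests on a geometric result of independent interest, that no Borel map of the plane into a finite dimensional space makes all wedges linearly separable. On finite domains, the number of averages needed in the second case is the sign-rank of intersections of two halfspaces. This gives tight bounds, such as moments of order $\Theta(\log(1/\theta))$ at margin $\theta$. The obstruction extends to the minimizers of all analytic convex risks.
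\end{abstract}

\section{Introduction}
We study cost sensitive prediction from labels that were flipped at unknown rates, $\rho_+$ in the positive class and $\rho_-$ in the negative class. For equal rates, Tripathi and Hemachandra \cite{TH} propose a classifier that needs no noise rate and is computed from the class-wise moments of order at most two. They leave open whether one can also avoid using or tuning the rates under Class Conditional Noise (CCN). The answer depends on what is known about the pair $(\rho_+,\rho_-)$, and three situations are common.

In \textit{case 1}, the rates are unknown but equal. Example: crowd workers who sometimes click the wrong button.

In \textit{case 2}, the rates may differ, but one never falls when the other rises. Example: a disease registry in which every entry is confirmed, while an unknown fraction of the patients is missing.

In \textit{case 3}, one kind of error may be traded for the other. Example: a screening laboratory that may be either cautious or lenient.

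We show that first moments identify a linear classifier in cases 1 and 2, and that no finite list of averages does so in case 3.

\medskip\noindent\textbf{Contributions}
\begin{itemize}
\item[$\bullet$] Prove a dichotomy over all sets of candidate noise rates: the number of averages needed is either $n+1$ or infinite (Theorems \ref{thm:neg} and \ref{thm:chain}).
\item[$\bullet$] Prove that no finite dimensional Borel feature map linearizes the wedges of the plane (Theorem \ref{thm:wedge}). This is the main technical result.
\item[$\bullet$] Give a first moment based classifier for cases 1 and 2, with a performance bound free of the dimension (Theorem \ref{thm:perf}).
\item[$\bullet$] Identify the price of case 3 on finite domains with a sign-rank, and deduce matching upper and lower bounds (Proposition \ref{prop:sr} and Theorem \ref{thm:quant}).
\item[$\bullet$] Extend the impossibility to all analytic convex risks (Theorem \ref{thm:erm}).
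\end{itemize}

\begin{remark}
In \cite{TH}, the noise rates are an adversary's strategies, and cross validation is the learner's search for a good reply. Our results say when a learner that works with averages can omit the search. It can do so exactly when the adversary's strategies are totally ordered by how much they corrupt each class.
\end{remark}

\noindent\textbf{Related work}
Averages underlie much of the work on label noise. They explain the robustness of the squared loss \cite{MS} and of the unhinged loss \cite{vR} to symmetric noise, and all linear-odd losses depend on the labels through one mean vector \cite{Pat}. Under CCN, the corrections in \cite{Nat,Pat} take the rates as input or tune them. Balanced error needs no rates, and for other measures the rates can be estimated under purity assumptions \cite{Bla,Men}. For a learner with the whole sample, symmetric noise and CCN are equally tractable \cite{RDM}.

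That first moments determine a noiseless halfspace is Chow's theorem \cite{Chow}, and Section \ref{sec:chain} adapts its proof. The closest impossibility result we know is that of Daniely and Feldman \cite{DF}, who use convex duality to limit non-adaptive statistical queries. Their obstruction is finite precision, and it is present without noise. Ours holds for exact averages and is caused by uncertainty about the noise.

Minsky and Papert \cite{MP} showed that polynomials of bounded degree cannot linearize intersections of two halfspaces. Sharp degree bounds are in \cite{BRS,Sh1,Sh2}, and related moment matching constructions are in \cite{DMRT}. For arbitrary feature maps, the best lower bound we know is $n^{\Omega(\log n)}$, due to Bun, Mande and Thaler \cite{BMT}. It is finite for each $n$, whereas Theorem \ref{thm:wedge} excludes every finite dimensional Borel map already for $n=2$.

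\medskip\noindent\textbf{Organization}
Section \ref{sec:back} lists the results we quote. Section \ref{sec:neg} has the negative half of the dichotomy and Section \ref{sec:chain} the positive half. Section \ref{sec:quant} treats margins and finite domains, and Section \ref{sec:erm} treats convex risks. Section \ref{sec:disc} discusses the scope of the results. All proofs are in the Supplementary material.

\medskip\noindent\textbf{Notations}
Features lie in the closed unit ball of $\mathbb{R}^n$ and have distribution $\mu$. We write $\bar{\bx}=(\bx,1)/\sqrt2$. A halfspace is a set $H=\{\bx:\bw\cdot\bar{\bx}>0\}$ with $\Vert\bw\Vert=1$. It has margin $\theta$ if $|\bw\cdot\bar{\bx}|\geq\theta$ almost surely. A noise pair is $\rho=(\rho_+,\rho_-)\in[0,1/2)^2$. The corrupted label $\tilde Y$ is obtained by flipping $Y=\pm1$ with probability $\rho_\pm$, and $\tilde\eta(\bx)=P(\tilde Y=1|\bx)$. In an \emph{instance} $(\mu,H,\rho)$, the clean label is $+1$ exactly on $H$. Thus $\tilde\eta=1-\rho_+$ on $H$ and $\tilde\eta=\rho_-$ elsewhere.

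The set of candidate noise pairs is $\cR\neq\emptyset$. It is a \emph{chain} if any two of its members are comparable coordinatewise. The cost sensitive risk on a clean distribution $D$ is
$$R_{D,\alpha}(f)=(1-\alpha)P(Y=1,f(\mathbf{X})\leq0)+\alpha P(Y=-1,f(\mathbf{X})>0),\qquad \alpha\in(0,1).$$

\subsection{Some relevant background}\label{sec:back}
A map $\phi$ into $\mathbb{R}^r$ \emph{sign-represents} a set if some $\psi\cdot\phi$ is positive on the set and negative off it. Let $\sigma$ be $+1$ on the set and $-1$ off it. On a finite domain, Gordan's theorem says that sign-representation fails exactly when $E_\nu[\sigma\phi]=0$ for some probability measure $\nu$.

The following lower bounds are used only in Section \ref{sec:quant}.
\begin{enumerate}[(B1)]
\item A polynomial that sign-represents the AND of two majorities, on disjoint sets of $N$ bits, has degree $\Omega(\log N)$ \cite{Sh1}.
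\item Some intersection of two halfspaces on $\{\pm1\}^n$ needs degree $\Omega(n)$ \cite{Sh2}.
\item If $\phi:\{\pm1\}^n\to\mathbb{R}^r$ sign-represents every intersection of two halfspaces with weights in $\{0,\pm1\}$, then $r\geq n^{\Omega(\log n)}$ \cite{BMT}.
\end{enumerate}

\section{Finitely many label averages need not identify a linear classifier}\label{sec:neg}
We give the learner the feature distribution $\mu$ exactly, together with the exact value of the \emph{label average}
$$T_\phi(\mu,H,\rho)=E[\mathbf{1}_{\{\tilde Y=1\}}\phi(\mathbf{X})]=E_\mu[\tilde\eta\,\phi]\in\mathbb{R}^r .$$
Given $\mu$, any average $E[\chi(\mathbf{X},\tilde Y)]$ carries the same information as $T_\phi$ with $\phi=\chi(\cdot,1)-\chi(\cdot,-1)$.

\begin{definition}[$\cR$-identifying map]
A Borel map $\phi$ is $\cR$-identifying if, for every $\mu$ under which it is integrable, all halfspaces $H,G$ and all $\rho,\rho'\in\cR$,
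$$T_\phi(\mu,H,\rho)=T_\phi(\mu,G,\rho')\quad\Longrightarrow\quad\mu(H\triangle G)=0 .$$
\end{definition}

The two averages differ by $E_\mu[g\phi]$, where $g$ is the difference of the two corrupted in-class probabilities. Its values are
\begin{equation}\label{eq:g}
\begin{array}{c|c|c|c}
H\setminus G&H\cap G&(H\cup G)^c&G\setminus H\\ \hline
\ 1-\rho_+-\rho'_-\ &\ \rho'_+-\rho_+\ &\ \rho_--\rho'_-\ &\ -(1-\rho'_+-\rho_-)\ 
\end{array}
\end{equation}
Suppose that $\cR$ is not a chain. We then fix $\rho,\rho'\in\cR$ with $\rho_+<\rho'_+$ and $\rho_->\rho'_-$, and let $\kappa>0$ be the least absolute value in \eqref{eq:g}. Now $g$ is negative on $G\setminus H$ and positive everywhere else. So its sign pattern is an intersection of two halfspaces, although each instance involves only one.

\begin{lemma}\label{lem:transfer}
Let $\rho,\rho'$ be as above, and let $\sigma$ be $+1$ on $G\setminus H$ and $-1$ elsewhere. For every finitely supported probability measure $\nu$, there are a probability measure $\mu$ and a number $c\in[\kappa,1]$ such that $\kappa\nu\leq\mu\leq\nu/\kappa$ and, for all $\phi$,
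$$T_\phi(\mu,H,\rho)-T_\phi(\mu,G,\rho')=-c\,E_\nu[\sigma\phi].$$
\end{lemma}
Section \ref{app:transfer} contains the proof. Here is a small case.

\begin{example}\label{ex:seven}
Let $\mu$ be the following distribution, with the points scaled by $1/100$.
$$\begin{array}{c|ccccccc}
(s,t)&(9,1)&(1,9)&(97,1)&(1,97)&(55,-1)&(-1,55)&(-17,-17)\\ \hline
44\,\mu&9&9&3&3&9&9&2
\end{array}$$
Take $H=\{t<0\}$ with $\rho=(0,1/3)$, and $G=\{s>0\}$ with $\rho'=(1/3,0)$. The clean labels differ with probability $13/22$, but all corrupted class-wise moments of order at most two agree. Hence the population version of the linear system in \cite{TH} is the same for both instances, whatever its parameters. The computation is in Section \ref{app:ex}.
\end{example}

One could hope to repair this with better features. The next theorem rules that out. Two crossing lines bound four open \emph{wedges}. For one such wedge $W$, let $\sigma_W$ be $+1$ on $W$ and $-1$ on the other three.

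\begin{theorem}\label{thm:wedge}
Let $\phi$ be a Borel map from an open disc in $\mathbb{R}^2$ to $\mathbb{R}^r$. There is a wedge $W$ with the following property. For every $\epsilon>0$, some probability measure $\nu$ on finitely many points of the disc, none of them on the two lines, satisfies $E_\nu[\sigma_W\phi]=0$ and gives mass at least $1-\epsilon$ to the union of $W$ and its opposite wedge.
\end{theorem}

The proof is in Section \ref{app:wedge}. Its idea is that the values of $\phi$ at collinear points satisfy linear relations. Rotating and shifting the line turns these relations into a functional equation, whose solutions at small scales are polynomials. A polynomial vanishes to the same order at almost every point of a line. It therefore cannot change sign across one half of the line and keep its sign across the other half.

\begin{remark}
Rotating the line is essential. By Kahane's theorem \cite{Kah}, there is a continuous $v:\mathbb{R}\to\mathbb{R}^N$ such that $Q(s,a)=\Vert v(s)-v(a)\Vert^2$ lies between $0.9|s-a|$ and $1.1|s-a|$. Off the lines $s=a$ and $t=b$, the function
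$$(s-a)Q(t,b)+(t-b)Q(s,a)-Q(s,a)Q(t,b)$$
has the sign pattern of the quadrant $\{s>a,t>b\}$. These functions of $(s,t)$ span a finite dimensional space. So fractal features do linearize all translates of a quadrant, although polynomials fail on a single one.
\end{remark}

Theorem \ref{thm:wedge} and Lemma \ref{lem:transfer} give the negative half of the dichotomy.

\begin{theorem}\label{thm:neg}
Let $n\geq2$ and suppose that $\cR$ is not a chain. For every Borel map $\phi$ into a finite dimensional space and every $\epsilon>0$, there are instances $(\mu,H,\rho)$ and $(\mu,G,\rho')$, with $\rho,\rho'\in\cR$, finite support and positive margin, such that
$$T_\phi(\mu,H,\rho)=T_\phi(\mu,G,\rho')\qquad\text{and}\qquad\mu(H\triangle G)\geq1-\epsilon .$$
For their clean distributions $D,D'$, every classifier $f$ and every cost $\alpha$,
\begin{equation}\label{eq:risk}
R_{D,\alpha}(f)+R_{D',\alpha}(f)\geq(1-\epsilon)\min\{\alpha,1-\alpha\}.
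\end{equation}
\end{theorem}

A constant classifier makes this sum at most $(1+\epsilon)\min\{\alpha,1-\alpha\}$. The averages are thus of essentially no use on this pair.

\begin{corollary}\label{cor:schemes}
Let $n\geq2$ and suppose that $\cR$ is not a chain.
\begin{enumerate}[(a)]
\item Consider Borel losses $l(\bw,\bx,y)$ for which the functions $l(\bw,\cdot,1)-l(\bw,\cdot,-1)$ together span a finite dimensional space. There are two instances satisfying \eqref{eq:risk} on which each loss has the same corrupted risk, for every $\bw$.
\item Let each corrupted example be replaced by a message from a finite alphabet, using one of finitely many randomized Borel rules assigned in advance. There are two instances on which every classifier computed from $\mu$ and the messages obeys \eqref{eq:risk} in expectation, for every sample size.
\end{enumerate}
\end{corollary}

Part (a) covers linear classifiers on any finite set of Borel features, under the logistic loss, the unhinged loss, and the weighted uneven margin squared losses of \cite{TH} with all parameter values at once. Theorem \ref{thm:neg} and Corollary \ref{cor:schemes} are proved in Section \ref{app:neg}.

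\section{First moments are $\cR$-identifying for every chain}\label{sec:chain}
For comparable noise pairs, the sign pattern in \eqref{eq:g} is that of a single halfspace, and Chow's argument applies. The proof is in Section \ref{app:chain}.

\begin{theorem}\label{thm:chain}
If $\cR$ is a chain, then $\phi(\bx)=\bar{\bx}$ is $\cR$-identifying. No map with fewer than $n+1$ coordinates is.
\end{theorem}

Together, Theorems \ref{thm:neg} and \ref{thm:chain} show that for $n\geq2$ the least number of averages is $n+1$ if $\cR$ is a chain and infinite if it is not.

\begin{remark}
On separable data with symmetric noise, the moments used in \cite{TH} therefore determine the clean classifier. The linear system of \cite{TH} need not return it. Put all mass at $\bx=0$ with clean label $-1$, and take $\alpha=1/4$ and $\rho_\pm=0.3$. The fitted intercept has the sign of $\tilde\eta-\alpha$, which is negative before corruption and positive after it. So Theorem 1 of \cite{TH} does not hold as stated; its proof weights a flipped example by its clean class. We do not use that theorem.
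\end{remark}

\subsection{A first moment based classifier $\&$ its performance}
Let $\cR$ be a chain. The following scheme takes $\mu$, a confidence level $\delta$, and $m$ independent corrupted examples.
\begin{enumerate}
\item Compute $\hat T=\frac1m\sum_i\mathbf{1}_{\{\tilde y_i=1\}}\bar{\bx}_i$ and $\tau=(1+\sqrt{2\ln(1/\delta)})/\sqrt m$.
\item Call $\rho'$ feasible if some measurable $q$ with values in $[\rho'_-,1-\rho'_+]$ satisfies $\Vert E_\mu[q\bar{\bx}]-\hat T\Vert\leq\tau$.
\item Take the largest feasible pair in the closure of $\cR$ and any $q$ for it. Return $\hat f=q-1/2$. If no pair is feasible, return $\hat f=0$.
\end{enumerate}
For finitely supported $\mu$, step 2 is a least squares problem with box constraints. Choosing the largest noise consistent with the data follows the maximal denoising principle of \cite{Bla}.

\begin{theorem}\label{thm:perf}
Let $D$ be any clean distribution with $P(Y\,\bw\cdot\bar{\mathbf{X}}<\theta)\leq\xi$ for some unit vector $\bw$ and some $\theta>0$. Let the true noise pair $\rho$ lie in the chain $\cR$. With probability at least $1-\delta$, for all $\alpha$,
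$$R_{D,\alpha}(\hat f)\leq\max\{\alpha,1-\alpha\}\left(\xi+\frac{2\xi+4\tau}{\theta\,(1-2\max\{\rho_+,\rho_-\})}\right).$$
\end{theorem}
The proof is in Section \ref{app:perf}. On data separable with a margin we have $\xi=0$, and the risk is $O(m^{-1/2})$ at every noise pair of the chain.

\section{Number of averages needed with a margin or on a finite domain}\label{sec:quant}
The margin in Theorem \ref{thm:neg} depends on $\phi$. We now fix the margin or the domain in advance, and restrict the definition of an identifying map to the corresponding instances.

\begin{proposition}\label{prop:sr}
Let $\mathcal{C}$ be any class of subsets of a finite domain, with $\emptyset\in\mathcal{C}$. Suppose that $\cR$ is not a chain and that one coordinate of $\phi$ is the constant $1$. Then $\phi$ is $\cR$-identifying for $\mathcal{C}$ if and only if it sign-represents $G\setminus H$ for all $H,G\in\mathcal{C}$.
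\end{proposition}

Up to one constant coordinate, the least number of averages is therefore the sign-rank of the class of differences. Through this equivalence, (B1)--(B3) and the construction of \cite{BRS} become statements about label noise. The cube below is $\{\pm1\}^n/\sqrt n$.

\begin{theorem}\label{thm:quant}
Suppose that $\cR$ is not a chain.
\begin{enumerate}[(a)]
\item For $n\geq2$, the least order of moments that identifies halfspaces of margin $\theta$ is $\Theta(\log(1/\theta))$ as $\theta\to0$, with absolute constants.
\item The least order of moments that identifies all halfspaces on the cube is $\Theta(n)$.
\item For halfspaces on the cube with weights in $\{0,\pm1\}$, the least dimension of any $\cR$-identifying map is $n^{\Theta(\log n)}$.
\item For large $n$ and any map $\phi$ from the cube to the unit ball of a Hilbert space, there are two instances as in (c) with $\mu(H\triangle G)\geq\kappa/3$ whose label averages are within $n^{-\Omega(\log n)}$ of each other.
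\end{enumerate}
\end{theorem}

For a chain, order one suffices in (a)--(c). Part (d) shows that a kernel mean embedding only exchanges superpolynomial dimension for superpolynomial precision. Both results are proved in Section \ref{app:quant}.

\section{Minimizers of analytic convex risks need not identify a linear classifier}\label{sec:erm}
The exponential loss and the class weighted logistic loss fall outside Corollary \ref{cor:schemes}, because the averages that matter change with the parameter. A fixed point argument handles this dependence.

\begin{theorem}\label{thm:erm}
Let $n\geq2$ and suppose that $\cR$ is not a chain. Let $\mathcal{K}\subset\mathbb{R}^p$ be nonempty, compact and convex, and let $\mathrm{pen}$ be a continuous convex function on it. For $y=\pm1$, let $l(\bw,\bx,y)$ be convex in $\bw$ and real analytic in $(\bw,\bx)$ near $\mathcal{K}\times\{0\}$. Then there are instances $(\mu,H,\rho)$ and $(\mu,G,\rho')$, with $\rho,\rho'\in\cR$ and $\mu(H\triangle G)\geq\kappa/2$, whose corrupted risks $E[l(\bw,\mathbf{X},\tilde Y)]+\mathrm{pen}(\bw)$ have a common minimizer over $\mathcal{K}$.
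\end{theorem}

The proof is in Section \ref{app:erm}. With a ridge penalty the minimizer is unique, so no post-processing of it can recover both classifiers, even if $\mu$ is known. Taking a product for $\mathcal{K}$ gives the same conclusion for finitely many models fitted side by side. For a chain, in contrast, the ridge least squares solution and $\mu$ determine the first moments, and hence the classifier.

\section{Discussion}\label{sec:disc}
We asked whether a linear classifier can be learnt under CCN without using or tuning the noise rates. For schemes based on finitely many fixed averages, and for analytic convex risk minimization, this is possible exactly when the candidate rates form a chain.

One round of validation removes the obstruction. Let $\cR$ consist of two incomparable pairs. By Theorem \ref{thm:chain}, the first moments leave at most one candidate halfspace for each pair, up to null sets. The true one has the smaller corrupted $0$-$1$ risk, because both rates are below $1/2$. So $n+3$ averages suffice in two rounds, while no finite number suffices in one.

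Our lower bounds require $\phi$ to be fixed before $\mu$, so they do not cover features that are themselves learnt from the unlabeled data. Our positive results concern nearly separable data. Some such assumption is needed, since in general even the whole corrupted distribution does not determine the cost sensitive Bayes classifier \cite{Bla,Men}.

We have not shown that the margin in Theorem \ref{thm:neg} can be bounded below in terms of the number of averages alone, for fixed $\epsilon$ and $\cR$. By Proposition \ref{prop:sr}, such a bound would imply that finite systems of planar wedges have unbounded sign-rank, and would answer a question raised in \cite{HHPTZ}.

\newpage
\appendix
\begin{center}{\Large\textbf{Supplementary Material}}\end{center}

\section{Proofs}
\subsection{Proof of Lemma \ref{lem:transfer}}\label{app:transfer}
\begin{proof}
By \eqref{eq:g}, $g=-\sigma|g|$ and $\kappa\leq|g|\leq1$. Put $c=1/E_\nu[1/|g|]\in[\kappa,1]$ and $\mu=c\,\nu/|g|$. Then $\mu$ is a probability measure with $\kappa\nu\leq\mu\leq\nu/\kappa$, and $E_\mu[g\phi]=-c\,E_\nu[\sigma\phi]$. \qed
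\end{proof}

\subsection{Proof of Theorem \ref{thm:wedge}}\label{app:wedge}
\begin{proof}
\textit{Step 1: reduction to a continuous map on $\mathbb{Q}^2$.}
Extend $\phi$ by zero to the plane and append the constant coordinate $1$. A Borel map has a continuous restriction to some comeager set $E$ \cite[Theorem 8.38]{Kec}. By Baire's theorem, $\bigcap_{z\in\mathbb{Q}^2}(E-z)$ is nonempty. Move the origin to one of its points. Then the restriction of $\phi$ to $\mathbb{Q}^2$ is continuous. From now on all points have rational coordinates, and open sets are relatively open. A \emph{line} is a function $L(s)=us+v$ with $(u,v)\in\mathbb{Q}^2$.

Among the open discs inside the given one, choose $\Omega$ so that $Z=\mathrm{span}\,\phi(\Omega)$ has the least dimension. Then $\phi$ spans $Z$ on every nonempty open subset of $\Omega$.

\medskip\noindent\textit{Step 2: relations along lines.}
Consider pairs $(I,U)$, where $I$ is a nonempty open interval, $U$ is a nonempty open set of lines, and $(s,L(s))\in\Omega$ for all $s\in I$ and $L\in U$. Define
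$$k(I,U)=\max_{L\in U}\ \dim\mathrm{span}\{\phi(s,L(s)):s\in I\}\ \geq1 .$$
Fix a pair for which this value is smallest, and call the value $k$. Shrinking $I$ or $U$ does not change it.

Let $I_A$ and $I_B$ be the leftmost and rightmost open quarters of $I$. Since $k(I_A,U)=k$, there are a $k$-element set $A\subset I_A$ and a line $L\in U$ for which the vectors $\phi(a,L(a))$, $a\in A$, are independent. By continuity they are independent for all $L$ in a nonempty open set $U_1\subset U$. In the same way, $k(I_B,U_1)=k$ gives a $k$-element set $B\subset I_B$ and a nonempty open set $U_2\subset U_1$.

For every $L\in U_2$, each of $A$ and $B$ thus gives a basis of $\mathrm{span}\{\phi(s,L(s)):s\in I\}$. For $c\in A\cup B$, let $O(c)$ be the one of $A,B$ that does not contain $c$. Then
\begin{equation}\label{eq:rel}
\phi(c,L(c))=\sum_{d\in O(c)}C_{cd}(L)\,\phi(d,L(d)),\qquad L\in U_2 .
\end{equation}
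The coefficients are obtained by inverting a Gram matrix, so they are continuous in $L$.

Fix $L_0\in U_2$ and a rational $s_0$ between $I_A$ and $I_B$. Change coordinates by $(s,t)\mapsto(s-s_0,t-L_0(s))$. Now the zero line is in $U_2$, the origin is in $\Omega$, the elements of $A$ are negative, and those of $B$ are positive. Let $W=\{s>0,t>0\}$ and $\sigma=\sigma_W$. Steps 3 to 6 prove the following claim.
\begin{quote}
If $\psi\in Z$ and $F=\psi\cdot\phi$ satisfies $\sigma F\geq0$ at all points of $\Omega$ off the axes, then $\psi=0$.
\end{quote}
Note that $F$ satisfies \eqref{eq:rel} in place of $\phi$.

\medskip\noindent\textit{Step 3: a doubling inequality.}
For small $\delta>0$ let
$$M(\delta)=\sup\{|F(c,h)|:c\in A\cup B,\ |h|\leq\delta\},$$
which is finite by continuity. Suppose that $M(\delta)=0$ for some $\delta$. For small $|h|$, the constant line $L\equiv h$ is in $U_2$, and $F$ vanishes at its points over $A$. Since these give a basis, $F$ vanishes on $I\times\{h\}$. So $F$ vanishes on an open subset of $\Omega$, and $\psi=0$ by Step 1. We may therefore assume that $M(\delta)>0$ for all small $\delta$, and derive a contradiction.

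Let $c\in A\cup B$ and $|h|\leq2\delta$. Pick $d_0\in O(c)$, and let $L$ be the line through $(d_0,0)$ and $(c,h)$. For $d\in O(c)$ we have $|d-d_0|\leq|I|/4$ and $|c-d_0|\geq|I|/2$, so $|L(d)|\leq\delta$. For small $\delta$ this line is close to the zero line, near which the coefficients in \eqref{eq:rel} are bounded. Hence there is a constant $K\geq1$ with
\begin{equation}\label{eq:double}
M(2\delta)\leq K\,M(\delta)\qquad\text{for all small }\delta .
\end{equation}

\noindent\textit{Step 4: passing to small scales.}
For each large integer $i$, choose $c_i\in A\cup B$ and $0<|h_i|\leq1/i$ with $|F(c_i,h_i)|\geq M(1/i)/2$. Continuity allows us to avoid $h_i=0$. Put $\delta_i=|h_i|$ and consider the ratios $F(c,\delta_ih)/M(\delta_i)$. If $|h|\leq2^j$, then by \eqref{eq:double} they are at most $K^j$ in absolute value for large $i$. Along a diagonal subsequence they converge, for every $c\in A\cup B$ and $h\in\mathbb{Q}$, to a limit $p_c(h)$.

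The functions $p_c$ are not all zero, since $|F(c_i,h_i)|\geq M(\delta_i)/2$ forces $|p_c(h)|\geq1/2$ for some $c$ and some $h\in\{\pm1\}$. The sign condition on $F$ gives
\begin{equation}\label{eq:signs}
p_a(h)\leq0\quad(a\in A),\qquad h\,p_b(h)\geq0\quad(b\in B),\qquad\text{for all }h\neq0 .
\end{equation}
For any line $L$, apply \eqref{eq:rel} to $\delta_iL$, divide by $M(\delta_i)$ and take the limit. This gives an equation with constant coefficients,
\begin{equation}\label{eq:limit}
p_c(L(c))=\sum_{d\in O(c)}C_{cd}(0)\,p_d(L(d))\qquad\text{for every line }L .
\end{equation}

\noindent\textit{Step 5: the limits are polynomials.}
We use the differencing argument familiar from the Darmois--Skitovich theorem. Fix $c$ and $h\in\mathbb{Q}$. For $d\in O(c)$, let $L_d$ be the line with $L_d(d)=0$ and $L_d(c)=h$. On functions of a line, define $(\Delta_d\Psi)(L)=\Psi(L+L_d)-\Psi(L)$. These $k$ operators commute, and $\Delta_d$ annihilates the term with index $d$ in \eqref{eq:limit}. Applying all of them shows that the $k$-th difference of $p_c$ with step $h$ is identically zero.

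Taking $h=1/N$, we see that $p_c$ agrees on $N^{-1}\mathbb{Z}$ with a polynomial of degree less than $k$. These polynomials agree on $\mathbb{Z}$, so they are the same for all $N$. Thus $p_c$ is a polynomial on $\mathbb{Q}$.

\medskip\noindent\textit{Step 6: parity.}
Let $j\geq0$ be the lowest power of $h$ that occurs in any $p_c$, and let $e_c$ be the coefficient of $h^j$ in $p_c$. Equation \eqref{eq:limit} for the constant lines $L\equiv h$ gives
$$e_c=\sum_{d\in O(c)}C_{cd}(0)\,e_d .$$
If $j$ is odd, then \eqref{eq:signs} forces $e_a=0$ for all $a\in A$. If $j$ is even, it forces $e_b=0$ for all $b\in B$. In both cases the displayed equation makes every $e_c$ zero. This contradicts the choice of $j$ and proves the claim.

\medskip\noindent\textit{Step 7: the measure.}
Consider the convex cone generated by the vectors $\sigma(\bx)\phi(\bx)$, with $\bx\in\Omega$ off the axes. By the claim it lies in no closed halfspace of $Z$, so it equals $Z$. Write the vectors of a basis of $Z$, and their negatives, as finite nonnegative combinations of the generators. It follows that, for some constant $K'$, every $z\in Z$ is such a combination with total weight at most $K'\Vert z\Vert$.

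Apply this to $z_\delta=\phi(-\delta,-\delta)-\phi(\delta,\delta)$, and add unit weights at $(\delta,\delta)$ and $(-\delta,-\delta)$. The resulting weighted sum of $\sigma\phi$ is zero. By continuity at the origin, $z_\delta\to0$ as $\delta\to0$. For small $\delta$, the two added points therefore carry at least a fraction $1-\epsilon$ of the weight. Normalizing the weights gives $\nu$. \qed
\end{proof}

\subsection{Proofs of Theorem \ref{thm:neg} and Corollary \ref{cor:schemes}}\label{app:neg}
\begin{proof}
Restrict $\phi$ to the open unit disc in a coordinate plane, and apply Theorem \ref{thm:wedge} with $\kappa\epsilon$ in place of $\epsilon$. Write the wedge as $\{s>0,t>0\}$ for affine functions $s,t$, extended to $\mathbb{R}^n$. Put $G=\{s>0\}$ and $H=\{t<0\}$. On the support of $\nu$, the set $G\setminus H$ is the wedge and $H\setminus G$ is its opposite. The support is finite and misses both lines, so the margins are positive.

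Lemma \ref{lem:transfer} gives a $\mu$ with equal label averages, and $\mu\leq\nu/\kappa$ gives $\mu(H\triangle G)\geq1-\epsilon$. At each point of $H\triangle G$, any prediction is wrong in one of the two instances. This proves \eqref{eq:risk}.

For part (a) of the corollary, let $\phi$ be a basis of the given space. The corrupted risk equals
$$E_\mu[l(\bw,\cdot,-1)]+E_\mu[\tilde\eta\,(l(\bw,\cdot,1)-l(\bw,\cdot,-1))],$$
which depends on the instance only through $\mu$ and $T_\phi$.

For part (b), let $\chi(\bx,y)$ list the probabilities of all messages under all rules, and take $\phi=\chi(\cdot,1)-\chi(\cdot,-1)$. The messages are independent, and each has the same law in both instances. So the classifier has the same law in both, and we can average \eqref{eq:risk} over it. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:chain}}\label{app:chain}
\begin{proof}
Suppose that $E_\mu[g\bar{\bx}]=0$. Exchanging the instances if needed, assume $\rho\leq\rho'$ coordinatewise. By \eqref{eq:g}, $g\geq0$ on $H=\{\bw\cdot\bar{\bx}>0\}$ and $g\leq0$ off $H$. So $g\,\bw\cdot\bar{\bx}$ is nonnegative with mean zero, and $g=0$ almost surely off the boundary of $H$. On the boundary $g\leq0$, and $E_\mu[g]=0$ makes it vanish almost surely there too. Since $g\neq0$ on $H\triangle G$, that set is null.

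Now let $\phi$ have at most $n$ coordinates. Take $n+1$ affinely independent points $\bx_i$ and a nontrivial relation $\sum_ic_i\phi(\bx_i)=0$. Let $\mu(\bx_i)$ be proportional to $|c_i|$. Choose $H$ to contain exactly the $\bx_i$ with $c_i>0$, and $G$ to contain exactly the others. With the same noise pair in both instances, $g(\bx_i)=(1-\rho_+-\rho_-)\,\mathrm{sign}(c_i)$ on the support. Hence $E_\mu[g\phi]=0$, while $\mu(H\triangle G)=1$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:perf}}\label{app:perf}
\begin{proof}
Let $T=E_\mu[\tilde\eta\bar{\bx}]$. We have $E\Vert\hat T-T\Vert\leq m^{-1/2}$, and changing one example moves $\hat T$ by at most $2/m$. By McDiarmid's inequality, $\Vert\hat T-T\Vert\leq\tau$ with probability at least $1-\delta$. On this event the true pair is feasible, with $q=\tilde\eta$.

The set $\mathcal{Z}=\{E_\mu[q\bar{\bx}]:0\leq q\leq1\}$ is compact. A pair $\rho'$ is feasible exactly when $\hat T$ is within $\tau$ of $\rho'_-E_\mu[\bar{\bx}]+(1-\rho'_+-\rho'_-)\mathcal{Z}$, which is a closed condition. The closure of $\cR$ is a compact chain, so a largest feasible pair exists, and it is at least $\rho$. Hence the chosen $q$ takes values in $[\rho_-,1-\rho_+]$, and $\Vert E_\mu[(\tilde\eta-q)\bar{\bx}]\Vert\leq2\tau$.

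Let $\eta_0$ equal $1-\rho_+$ where $\bw\cdot\bar{\bx}>0$ and $\rho_-$ elsewhere. Then $E_\mu|\eta_0-\tilde\eta|\leq\xi$ and $(\eta_0-q)\,\bw\cdot\bar{\bx}\geq0$. Therefore
$$E_\mu\big[|\eta_0-q|\,|\bw\cdot\bar{\bx}|\big]=E_\mu[(\eta_0-q)\,\bw\cdot\bar{\bx}]\leq\xi+2\tau .$$
Suppose that $\hat f$ misclassifies $(\bx,y)$ and $y\,\bw\cdot\bar{\bx}\geq\theta$. Then $|\eta_0-q|\geq1/2-\max\{\rho_+,\rho_-\}$ and $|\bw\cdot\bar{\bx}|\geq\theta$ at $\bx$. By Markov's inequality, such examples have probability at most the fraction in the stated bound. Examples with $y\,\bw\cdot\bar{\bx}<\theta$ have probability at most $\xi$, and each error costs at most $\max\{\alpha,1-\alpha\}$. \qed
\end{proof}

\subsection{Proofs of Proposition \ref{prop:sr} and Theorem \ref{thm:quant}}\label{app:quant}
\begin{proof}[of Proposition \ref{prop:sr}]
Suppose that $G\setminus H$ is not sign-represented. Gordan's theorem gives $\nu$ with $E_\nu[\sigma\phi]=0$, and the constant coordinate forces $\nu(G\setminus H)=1/2$. Lemma \ref{lem:transfer} then gives equal averages with $\mu(G\setminus H)\geq\kappa/2$.

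Conversely, suppose that all differences are sign-represented and that $E_\mu[g\phi]=0$. If the two noise pairs are incomparable, some $F=\psi\cdot\phi$ has $gF>0$ everywhere, which is impossible. If they are comparable, say $\rho\leq\rho'$, let $F$ sign-represent $H=H\setminus\emptyset$. Then $gF\geq0$, with strict inequality on $H\triangle G$. So $\mu(H\triangle G)=0$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:quant}]
(a) For the upper bound, comparable noise pairs are covered by Theorem \ref{thm:chain}. For incomparable pairs we use the construction of \cite{BRS}. Let $J=\lceil\log_2(1/\theta)\rceil$ and $S(s)=\prod_{j=0}^J(s+2^{-j})^2$. If $s\in[\theta,1]$, then $2^{-j}\leq s\leq2^{1-j}$ for some $j\leq J$, and so $S(-s)\leq S(s)/9$. Consider
$$S(s)S(t)-S(-s)S(t)-S(s)S(-t)-S(-s)S(-t),\qquad|s|,|t|\in[\theta,1].$$
The term $S(|s|)S(|t|)$ exceeds the sum of the other three in absolute value. So the expression is positive when $s,t>0$ and negative otherwise. Substitute $s=\bw_G\cdot\bar{\bx}$ and $t=-\bw_H\cdot\bar{\bx}$, where $\bw_G,\bw_H$ define $G,H$. We get a polynomial $F$ of degree at most $4(J+1)$ with $gF<0$ almost surely. Hence the two instances differ in a moment of at most that order.

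For the lower bound, let $N$ be the largest odd integer below $1/(3\theta)$. Use the points $(i,j)/(2N)$ with $i,j$ odd and $|i|,|j|\leq N$. On them, $G=\{i>0\}$ and $H=\{j<0\}$ have margin $\theta$. Substituting sums of $N$ signs for $i$ and $j$, (B1) shows that sign-representing $G\setminus H$ needs degree $\Omega(\log N)$. For smaller orders, the first half of the previous proof gives two instances with equal moments.

(b) Halfspaces on the cube are closed under complement, so their differences are exactly the intersections of two halfspaces. The lower bound follows from Proposition \ref{prop:sr} and (B2). Order $n$ suffices because every function on the cube is a polynomial of degree at most $n$.

(c) This class is also closed under complement. For the lower bound, append a constant coordinate and use Proposition \ref{prop:sr} and (B3). On $\{\pm1\}^n$ the thresholds can be taken to be half-integers of size $O(n)$, so the normalized halfspaces have margin $\Omega(1/n)$. By (a), the $n^{O(\log n)}$ monomials of degree $O(\log n)$ suffice.

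(d) Put $\phi'=(\phi,1)/\sqrt2$. Let $\zeta$ be the minimum of $\Vert E_\nu[\sigma\phi']\Vert$ over $H$, $G$ and $\nu$. If $\zeta>0$, then for each pair $H,G$ the separation theorem gives a unit vector $\psi$ with $\sigma\,\psi\cdot\phi'\geq\zeta$ on the cube. There are $2^{O(n)}$ vectors $\psi$ and $\phi'(\bx)$ in all. By the Johnson--Lindenstrauss lemma, a linear map into dimension $O(n/\zeta^2)$ preserves their inner products up to $\zeta/2$. Now (B3) gives $\zeta\leq n^{-\Omega(\log n)}$, which also holds if $\zeta=0$.

The minimizing $\nu$ has $\Vert E_\nu[\sigma\phi]\Vert\leq\sqrt2\zeta$ and $|E_\nu[\sigma]|\leq\sqrt2\zeta$. So $\nu(G\setminus H)\geq1/3$ for large $n$, and Lemma \ref{lem:transfer} completes the proof. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:erm}}\label{app:erm}
\begin{proof}
Work in a coordinate plane, with $\bx=(s,t)$, $G=\{s>0\}$, $H=\{t<0\}$, and $\sigma$ as in Lemma \ref{lem:transfer}. Put
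$$\phi_{\bw}(\bx)=\big(1,\ \nabla_{\bw}l(\bw,\bx,1)-\nabla_{\bw}l(\bw,\bx,-1)\big).$$
We first find one finite set on which no $\phi_{\bw}$ sign-represents $G\setminus H$.

\medskip\noindent\textit{Step 1: polynomials.}
As in \cite{MP}, no nonzero polynomial $P$ has $\sigma P\geq0$ off the axes. To see this, write $P=t^jP_1$ with $P_1(s,0)\not\equiv0$. A point $s>0$ with $P_1(s,0)\neq0$ forces $j$ to be odd, and a point $s<0$ with $P_1(s,0)\neq0$ forces $j$ to be even.

Let $\Vert P\Vert$ be the norm of the coefficient vector. By compactness of the unit sphere, for each $d$ there are a finite set $X_d$ off the axes and $c_d>0$ such that $\min_{X_d}\sigma P\leq-c_d\Vert P\Vert$ for all $P$ of degree at most $d$.

\medskip\noindent\textit{Step 2: a uniform Taylor estimate.}
This step is the classical Bautin ideal argument. Let $z=(\bw,\psi)$ range over the compact set where $\bw\in\mathcal{K}$ and $\Vert\psi\Vert=1$. Expand
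$$F(\bx,z)=\psi\cdot\phi_{\bw}(\bx)=\sum_\beta a_\beta(z)\,\bx^\beta .$$
Fix $z_0$. The ring of convergent power series in $z-z_0$ is Noetherian. So for some $d_0$, the ideal generated by all the $a_\beta$ is generated by those with $|\beta|\leq d_0$. Let $a(z)$ be the vector of the latter.

In the local ring of convergent power series in $(\bx,z-z_0)$, let $\mathfrak{m}$ be the maximal ideal. Let $\mathfrak{a}$ be generated by the products $a_\beta\bx^{\beta'}$ with $|\beta|\leq d_0$ and $|\beta'|=d_0+1$. The remainder $\sum_{|\beta|>d_0}a_\beta\bx^\beta$ lies in $\mathfrak{a}+\mathfrak{m}^N$ for every $N$. By Krull's intersection theorem it lies in $\mathfrak{a}$. It is therefore $O(\Vert a(z)\Vert\,\Vert\bx\Vert^{d_0+1})$, uniformly near $(0,z_0)$.

Finitely many such neighbourhoods cover the range of $z$. Let $d$ be the largest $d_0$ among them. In each neighbourhood, for $\bx\in X_d$ and small $\delta$,
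$$F(\delta\bx,z)=P(\bx)+O(\Vert a(z)\Vert\delta^{d_0+1}),$$
where $P$ has degree at most $d$ and $\Vert P\Vert\geq\delta^{d_0}\Vert a(z)\Vert$. By Step 1, a single small $\delta$ gives $\min_{\delta X_d}\sigma F(\cdot,z)\leq0$ for all $z$. Hence no $\phi_{\bw}$ sign-represents $G\setminus H$ on $X=\delta X_d$.

\medskip\noindent\textit{Step 3: the fixed point.}
For $\bw\in\mathcal{K}$, let $\mathcal{M}(\bw)$ be the set of probability measures on $X$ with $E_\mu[g\phi_{\bw}]=0$. It is nonempty by Gordan's theorem and Lemma \ref{lem:transfer}. For $\mu$ on $X$, let $\mathcal{A}(\mu)$ be the set of minimizers over $\mathcal{K}$ of the penalized corrupted risk of $(\mu,H,\rho)$. Both correspondences have nonempty convex values and closed graphs. Kakutani's theorem gives a pair with $\mu\in\mathcal{M}(\bw)$ and $\bw\in\mathcal{A}(\mu)$.

The risks of $(\mu,H,\rho)$ and $(\mu,G,\rho')$ differ by a differentiable function, whose gradient at $\bw$ is zero because $\mu\in\mathcal{M}(\bw)$. So they have the same directional derivatives at $\bw$. Both are convex and $\bw$ minimizes the first, so it also minimizes the second. Finally, the constant coordinate gives $E_\mu[g]=0$, and hence
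$$\mu(G\setminus H)\geq E_\mu[|g|\mathbf{1}_{G\setminus H}]=\tfrac12E_\mu|g|\geq\kappa/2 .$$
This completes the proof. \qed
\end{proof}

\section{Details of Example \ref{ex:seven}}\label{app:ex}
By \eqref{eq:g}, $g$ equals $-1/3$ at the first four points, $1/3$ at the next two, and $1$ at the last. So $44\,g\mu$ takes the values $-3,-3,-1,-1,3,3,2$. The configuration is symmetric in $s$ and $t$, so it is enough to check four monomials:
\begin{align*}
1:&\quad 3+3+1+1=8=3+3+2,\\
s:&\quad 27+3+97+1=128=165-3-34,\\
st:&\quad 27+27+97+97=248=-165-165+578,\\
s^2:&\quad 243+3+9409+1=9656=9075+3+578.
\end{align*}
The clean labels differ at the first four points and at the last one. These have total mass $26/44=13/22$.

\end{document}
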